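# Submodular Maximization Under Noisy Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on submodular maximization under persistent noise perturbs the objective but keeps an exact oracle for the constraint. We ask what happens when the independence oracle is noisy too: each answer is wrong independently with constant probability $p<1/2$, and asking again returns the same answer.

For a loopless matroid of rank $r$ on $n$ elements, we decide the independence of any given set of size at most $r-(1+o(1))\log_2\ln n$ in polynomial time and with high probability. This margin is optimal, including its leading constant. As a consequence, every polynomial-time algorithm for submodular maximization over such matroids keeps its approximation ratio up to a loss of $O(\log\log n/r)$. In particular, the guarantees of Bhawalkar, Cai, Feng, Liaw and Lin hold when both oracles are noisy.

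If loops are allowed, a computational threshold appears. Polynomial time still suffices for rank at least $\sqrt n\ln n$. For rank $n^{1/2-\varepsilon}$, polynomially many queries suffice, but a polynomial-time constant-factor approximation would refute the hypergraphic planted clique conjecture.

## 1 Introduction

An algorithm that maximizes a submodular function $f$ over a matroid learns about its input through two oracles. One reports the value $f(S)$, and the other reports whether $S$ is independent. Hassidim and Singer [10] studied value oracles with *persistent* noise, which cannot be averaged away by repeating a query. They obtained the ratio $1-1/e$ for monotone functions under a cardinality constraint. For general matroids, Huang et al. [12] obtained $(1-1/e)/2$. Bhawalkar et al. [4] then gave a reduction to the noiseless problem. For rank $\omega(\log^2 n)$, it yields $1-1/e-o(1)$ for monotone functions and $1/e-o(1)$ for non-monotone functions.

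These works assume that feasibility can be checked exactly. However, feasibility is often estimated as well, for example by a numerical rank computation, a simulator, or a learned classifier. Such a test makes mistakes, and it repeats them when it is run again. A single mistake can make the final solution infeasible.

The reduction of [4] uses the exact oracle from its first step. It picks a basis and contracts a small subset $H$ of it. Under noise, it is unclear how to find even one independent element. The contraction cannot be simulated either, because a matroid in which $S\cup H$ is a basis and one in which it is a circuit may differ in just one answer.

**Main question.** We study the constraint under the kind of noise that has so far been applied to the objective.

> *When can an algorithm keep its approximation guarantee, and still return a feasible set, if the matroid is accessible only through a persistently noisy independence oracle?*

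**Our contributions.** We first show that a noisy independence oracle can be corrected *exactly* on sets whose size is at least $h=(1+o(1))\log_2\ln n$ below the rank. As in [4, 10], we average over the subsets of a smoothing set. The new ingredient is that the smoothing set moves. We insert the elements of the queried set one at a time and repair the smoothing set by local search after each insertion. An isoperimetric inequality shows that this search always makes progress. Any algorithm can then be run on a slight truncation of the matroid, without any robustness assumption.

The procedure needs an initial smoothing set, which we call a *seed*. Any independent set of size $h$ is a seed. Finding one is the only hard step, and the obstacle is the loops, that is, the elements that are infeasible on their own. An exact oracle lets us delete them, but a noisy oracle does not. We locate the ranks at which the problem becomes solvable at all, with polynomially many queries, and in polynomial time. Table 1 summarizes the results. Only the lower bound on running time is conditional.

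Finally, we show that the barrier disappears if the *rank function* is available under the multiplicative noise of [4]. So rank and independence oracles, which are polynomially equivalent when exact, are separated by noise.

**Table 1.** Ratios under a noisy independence oracle. Here $\alpha$ is the ratio of any polynomial-time algorithm that uses an exact independence oracle.

| Matroids | Resources | Ratio | Reference |
|---|---|---|---|
| Loopless, $r=\omega(\log\log n)$ | polynomial time | $\alpha-o(1)$ | Corollary 4.2 |
| $r\ge\sqrt n\ln n$ | polynomial time | $\alpha-o(1)$ | Corollary 4.2 |
| $r\ge n^{\beta}$, fixed $\beta<1/2$ | polynomial time | at most $n^{-\Omega(1)}$ (conditional) | Theorem 5.4 |
| $r\ge(\log n)^{\Omega(1)}$ | polynomially many queries | $\alpha-o(1)$ | Corollary 4.2 |
| $r=(\log n)^{o(1)}$ | polynomially many queries | at most $n^{-1+o(1)}$ | Theorem 5.2 |
| $r=\omega(\log\log n)$ | time $n^{O(\log\log n)}$ | $\alpha-o(1)$ | Corollary 4.2 |
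| $2^r=o(\log n)$ | unlimited | at most $n^{-1+o(1)}$ | Theorem 5.2 |

**Other related works.** The closest model we know is that of Eberle et al. [8]. They combine an unreliable independence oracle with an exact one and minimize the number of exact queries. Our algorithms have no exact oracle, and we are not aware of earlier guarantees in this setting. Membership oracles with persistent errors or omissions are studied in learning theory [3, 9]. Those algorithms learn a succinct representation, which a general matroid does not have. The idea of recovering a value from a faulty oracle's answers on other inputs is known as self-correction [5].

Our search for a seed builds on Kučera's degree test for planted cliques [13]. The hardness proof uses three known devices: guessing a few clique vertices [2], lowering the uniformity of a hypergraph by fixing vertices [14], and amplifying a small advantage through random induced subgraphs [11].

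## 2 Preliminaries

**Submodular functions.** The ground set $N$ has $n$ elements. We write $S+e$ and $S-e$ for adding and removing an element. The objective $f:2^N\to\mathbb R_{\ge0}$ satisfies $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$, and it need not be monotone. Its value oracle may be exact or noisy.

**Matroid constraints.** The matroid $M=(N,\mathcal I)$ has rank function $\operatorname{rk}$ and rank $r=\operatorname{rk}(N)$. The algorithm does not know $r$. Let $\chi$ be the indicator function of $\mathcal I$, and let $O^*$ maximize $f$ over $\mathcal I$. A *loop* is an element $e$ with $\{e\}\notin\mathcal I$. The *truncation* $M_k$ is the matroid formed by the independent sets of size at most $k$. We use one standard fact repeatedly. If $\operatorname{rk}(A)<r$, then some $y\notin A$ satisfies

$$\operatorname{rk}(X+y)=\operatorname{rk}(X)+1\qquad\text{for all }X\subseteq A.\tag{1}$$

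**Noisy independence oracle.** Fix a known rational constant $p\in(0,1/2)$ and put $\gamma=1-2p$. The oracle is a table of independent bits $Y(S)$, $S\subseteq N$, with $\Pr[Y(S)\ne\chi(S)]=p$. The table is drawn once, independently of any noise in the value oracle. We work with the unbiased estimate

$$\tilde\chi(S)=\frac{Y(S)-p}{\gamma}.$$

An algorithm has *ratio* $\alpha$ if its output satisfies $\mathbb E[f(\mathrm{ALG})\,\chi(\mathrm{ALG})]\ge\alpha f(O^*)$, so an infeasible output earns nothing. Asymptotic statements assume that $n$ is large, and their constants may depend on $p$.

## 3 A Reduction to Exact Matroid Constraints

**Theorem 3.1 (Informal).** *Given one independent set of size $(1+o(1))\log_2\ln n$, any polynomial-time algorithm with ratio $\alpha$ under an exact independence oracle can be converted into one with ratio $\alpha-O(\log\log n/r)$ under a noisy independence oracle.*

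The formal statement is Theorem 3.4. Section 4 explains how to do without the given set.

### 3.1 Surrogate Function

For disjoint sets $S$ and $H$, define

$$q(S,H)=2^{-|H|}\sum_{T\subseteq H}\chi(S\cup T),\qquad \tilde q(S,H)=2^{-|H|}\sum_{T\subseteq H}\tilde\chi(S\cup T).$$

If $S$ is dependent, then $q(S,H)=0$ for every $H$. If $S\cup H$ is independent, then $q(S,H)=1$. We can therefore certify that $S$ is independent by finding a smoothing set $H$ with a large surrogate value.

Fix an integer $h\ge2$, put $\tau=1/(16h^2)$, and fix an order on $N$. Let $S_i$ consist of the first $i$ elements of $S$. We say that the oracle is *accurate for $S$* if

$$|\tilde q(S_i,H)-q(S_i,H)|\le\tau$$

for all $0\le i\le|S|$ and all $H\subseteq N\setminus S_i$ of size $h$.

**Lemma 3.2.** *For every fixed $S$, the oracle is accurate for $S$ with probability at least $1-2n^{h+1}\exp(-\gamma^22^h/(128h^4))$.*

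*Proof.* Each value $\tilde q(S_i,H)$ is an average over $2^h$ distinct sets. Apply Fact A.1 and take a union bound over at most $(n+1)\binom nh\le n^{h+1}$ pairs $(i,H)$. ∎

This event covers every smoothing set, so $H$ may be chosen after looking at the noise.

### 3.2 A Meta-Algorithm for Noisy Constraints

**Definition 3.1 (Seed).** A *seed* is a set $H_0$ of size $h$ with $q(\emptyset,H_0)\ge3/4$.

**Algorithm 1: Independence test**

*Input:* a set $S$ with elements $e_1,\dots,e_s$ in the fixed order, and a seed $H_0$.

1. If $s>n-h$, reject. Otherwise set $H\leftarrow H_0$.
2. For $i=1,\dots,s$:
   - (a) If $e_i\in H$, replace it in $H$ by any element outside $S_i\cup H$.
   - (b) Repeat $6h^2$ times: replace $H$ by a maximizer of $\tilde q(S_i,\cdot)$ among $H$ and the sets $H-z+y$ with $z\in H$ and $y\notin S_i\cup H$.
3. Accept if and only if $\tilde q(S,H)\ge1/2$.

The test makes $O(n^2h^32^h)$ queries.

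**Theorem 3.3 (Exact correction).** *Suppose that $H_0$ is a seed and the oracle is accurate for $S$. If $S$ is dependent, Algorithm 1 rejects. If $S$ is independent and $|S|\le r-h$, it accepts.*

Now let $\mathcal A$ be an algorithm that makes at most $Q\ge1$ queries to an exact independence oracle and returns an independent set.

**Algorithm 2: Meta-algorithm**

*Input:* an algorithm $\mathcal A$ and a seed $H_0$.

1. Start with $B=\emptyset$. For each $e\in N$ in order, add $e$ to $B$ if Algorithm 1 accepts $B+e$.
2. Set $k=\max\{|B|-h,0\}$.
3. Run $\mathcal A$ within its usual time bound. Answer an independence query $S$ positively if $|S|\le k$ and Algorithm 1 accepts $S$, and negatively otherwise.
4. Return the output of $\mathcal A$, or $\emptyset$ if it has none.

**Theorem 3.4.** *Let $\delta\in(0,1)$. Suppose that $r\ge2h$ and*

$$2^h\ \ge\ 128\,\gamma^{-2}h^4\big((2h+3)\ln n+\ln(4Q/\delta)\big).\tag{2}$$

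*Suppose that $\mathcal A$ has ratio $\alpha$ on $M_{k'}$ for all $r-2h\le k'\le r-h$. Let $H_0$ be a function of $Y$ that is a seed with probability at least $1-\delta'$. Then the output of Algorithm 2 is independent with probability at least $1-\delta-\delta'$, and its ratio is at least*

$$\alpha\Big(1-\frac{2h}{r}\Big)-\delta-\delta'.$$

If $Q$ and $1/\delta$ are polynomial in $n$, the least $h$ satisfying (2) is

$$h=\log_2\ln n+O(\log\log\log n).\tag{3}$$

Each simulated query then costs $\tilde O(n^2)$ noisy queries.

### 3.3 Proofs of Theorems 3.3 and 3.4

We first derive the reduction from exact correction.

*Proof of Theorem 3.4.* Let $B_j$ consist of the first $j$ elements that step 1 would select with the exact oracle. Let $\mathcal Q$ be the family of all sets $B_j\cup X$ with $0\le j\le r-h$ and $|X|\le h+1$. It has at most $n^{h+2}$ members.

Let $\omega$ collect the coins of $\mathcal A$ and the noise of its value oracle. For each $k'\in[r-2h,r-h]$, add to $\mathcal Q$ the sets that $\mathcal A$ queries when it is run with $\omega$ and an exact oracle for $M_{k'}$. The resulting family has at most $2Qn^{h+2}$ members and is independent of $Y$. By Lemma 3.2 and (2), with probability at least $1-\delta-\delta'$, the set $H_0$ is a seed and the oracle is accurate for every member of $\mathcal Q$. Call this event $\mathcal E$.

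On $\mathcal E$, Theorem 3.3 shows that step 1 follows the exact scan until $B=B_{r-h}$. By induction, $B$ remains independent from then on and all its queries lie in $\mathcal Q$. Hence $r-h\le|B|\le r$ and $r-2h\le k\le r-h$. Another induction, over the queries of $\mathcal A$, shows that step 3 reproduces the exact run on $M_k$.

Define $k^*=k$ if $k\in[r-2h,r-h]$, and $k^*=r-h$ otherwise. Let $\mathrm{ALG}^*$ be the output of the exact run on $M_{k^*}$ with $\omega$. Since $k^*$ depends only on $Y$, it is independent of $\omega$. Lemma A.4 therefore gives

$$\mathbb E[f(\mathrm{ALG}^*)]\ge\alpha(1-2h/r)f(O^*).$$

The theorem follows because $\mathrm{ALG}=\mathrm{ALG}^*$ on $\mathcal E$, and $f(\mathrm{ALG}^*)\le f(O^*)$ always. ∎

Exact correction rests on two lemmas. The first says that inserting an element cannot destroy a good smoothing set.

**Lemma 3.5 (Insertion lemma).** *Suppose that $S_i$ is independent and $q(S_{i-1},H)\ge3/4$ before step 2(a). Then $q(S_i,H)\ge1/(2h)$ after that step.*

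*Proof.* Suppose first that $e_i\notin H$. Take $T\subseteq H$ such that $S_{i-1}\cup T$ is independent. Augmenting $S_i$ from this set gives $T'\subseteq T$ such that $|T\setminus T'|\le1$ and $S_i\cup T'$ is independent. Each $T'$ arises from at most $h+1$ sets $T$. Hence $q(S_i,H)\ge\frac{3}{4(h+1)}\ge\frac1{2h}$.

If $e_i\in H$, then $q(S_i,H-e_i)\ge2q(S_{i-1},H)-1\ge1/2$. Adding an element to the smoothing set at most halves $q$, so the new value is at least $1/4\ge1/(2h)$. ∎

The second lemma says that a damaged smoothing set can be improved by a single swap.

**Lemma 3.6 (Exchange lemma).** *Let $S$ be independent with $|S|\le r-h$. Let $H\subseteq N\setminus S$ have size $h$, and suppose that $q=q(S,H)<1$. Then there are $z\in H$ and $y\notin S\cup H$ with*

$$q(S,H-z+y)\ \ge\ q+\frac{2q(1-q)}{h}.$$

*Proof.* The set $S\cup H$ is dependent and has at most $r$ elements, so its rank is less than $r$. Choose $y$ as in (1). Adding $y$ does not affect the independence of any subset of $S\cup H$. Thus $q(S,H-z+y)=q(S,H-z)$ for every $z\in H$.

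Let $T$ be a uniformly random subset of $H$ and put $g(T)=\chi(S\cup T)$. Since $g$ is non-increasing,

$$q(S,H-z)-q=\tfrac12\big(\mathbb E[g\mid z\notin T]-\mathbb E[g\mid z\in T]\big)=\tfrac12\Pr[g(T)\ne g(T\triangle\{z\})].$$

By the Poincaré inequality (Fact A.2), these quantities sum over $z$ to at least $2q(1-q)$. Take the largest one. ∎

*Proof of Theorem 3.3.* If $S$ is dependent, then $\tilde q(S,H)\le\tau<1/2$ for every $H$, so the test rejects.

Let $S$ be independent with $|S|\le r-h$. We show by induction that $q(S_i,H)\ge3/4$ after iteration $i$. For $i=0$ this is the definition of a seed.

In iteration $i$, step 2(b) starts from a value of at least $1/(2h)$, by Lemma 3.5. Put $\varphi(x)=x+2x(1-x)/h$, which is non-decreasing on $[0,1]$. By Lemma 3.6 and accuracy, one repetition turns a value $x$ into a value of at least $\varphi(x)-2\tau$. This also holds for $x=1$, because $H$ itself is a candidate.

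If $1/(2h)\le x\le3/4$, then

$$\varphi(x)-2\tau\ \ge\ x+\frac1{4h^2}-\frac1{8h^2}\ =\ x+\frac1{8h^2}.$$

If $x\ge3/4$, then $\varphi(x)-2\tau\ge\varphi(3/4)-2\tau\ge3/4$. So the value reaches $3/4$ within $6h^2$ repetitions and stays at least $3/4$. At the end, $\tilde q(S,H)\ge3/4-\tau>1/2$. ∎

**Remark 3.1.** Theorem 3.3 is deterministic, so it also corrects adversarial errors. Suppose that $Y$ is wrong on at most $E$ arbitrary sets, and use $Y$ in place of $\tilde\chi$. The oracle is then accurate for every set as soon as $2^h\ge16h^2E$. Given a seed, the margin $h=(1+o(1))\log_2E$ thus suffices. The two matroids in the proof of Theorem 5.1 show that $2^h>2E$ is necessary.

## 4 Noisy Constraints in Specific Settings

### 4.1 Finding a Seed

Fix a constant $c\ge1$. Let $h$ be the least integer satisfying (2) with $Q=n^c$ and $\delta=n^{-c}$, so that (3) holds.

**Theorem 4.1.** *Let $r\ge4h$. With probability $1-O(n^{-c})$, a seed can be found*

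1. *in polynomial time, if at least $\sqrt n\ln n$ elements are not loops;*
2. *with polynomially many queries, if $r\ge(\ln n)^{\varepsilon}$ for a fixed $\varepsilon>0$;*
3. *in time $n^{O(\log\log n)}$, with no further assumption.*

The first case includes all loopless matroids and all matroids of rank at least $\sqrt n\ln n$. There we grow a set greedily, keeping the number of its one-element extensions as large as possible. This number stays well above its noise, which certifies that the set is independent. The proof is in Appendix B.

### 4.2 Approximation Guarantees

Combining Theorems 3.4 and 4.1 gives the following result.

**Corollary 4.2.** *Let $\mathcal A$ run in time $n^c$ and have ratio $\alpha$ on matroids of rank at least $r-2h$. In each case of Theorem 4.1, and within the resources stated there, a noisy independence oracle suffices for the ratio $\alpha-O(\log\log n/r)$. The output is independent with probability $1-O(n^{-c})$.*

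**Exact value oracle.** Let $r=\omega(\log\log n)$. The greedy algorithm gives $1-o(1)$ for linear objectives, and continuous greedy [7] gives $1-1/e-o(1)$ for monotone objectives. For non-monotone objectives, the ratio $0.401$ of [6] transfers in the same way, as do later improvements such as [1].

**Noisy value oracle.** In the model of [4], the value oracle returns $\xi_Sf(S)$. The multipliers $\xi_S$ are persistent, i.i.d., non-negative and sub-exponential, with mean one. For small fixed $\varepsilon$ and rank $\Omega(\varepsilon^{-1}\log^2(n/\varepsilon))$, Theorems 4.2 and 4.3 of [4] give polynomial-time algorithms with ratios

$$1-\tfrac1e-O(\varepsilon)\quad\text{(monotone)},\qquad \tfrac1e-O(\varepsilon)-O\big(1/\log(n/\varepsilon)\big)\quad\text{(non-monotone)}.$$

At these ranks our loss is $o(1)$. So on loopless matroids, both guarantees hold in polynomial time when *both* oracles are noisy, under a rank condition of the same order.

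### 4.3 Noisy Rank Oracles

The rank function is submodular, so one can also describe a noisy constraint by the oracle $\xi_S\operatorname{rk}(S)$, with multipliers as above. In this model no seed is needed.

**Theorem 4.3.** *Given a noisy rank oracle for any matroid, there is a polynomial-time test with the following property. With probability at least $1-2^{-n}$, it rejects all dependent sets and accepts all independent sets of size at most $r-\lceil4\log_2n\rceil$.*

The proof is in Appendix B. Using this test in Algorithm 2 gives the ratio $\alpha-O(\log n/r)$ in polynomial time, with or without loops.

## 5 Lower Bounds

Put $L=(1-p)/p$. Consider two tables of independent bits, each bit having mean $p$ or $1-p$. If the means differ in at most $s$ positions, the likelihood ratio is at most $L^s$. Hence every event $W$ satisfies

$$\Pr\nolimits_1[W]\le L^s\Pr\nolimits_2[W].\tag{4}$$

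All bounds in this section hold for known linear objectives.

### 5.1 The Margin Is Optimal

**Theorem 5.1.** *Let $h\ge0$ and $h+2\le r<n$. Suppose that a test decides the independence of any given set of size $r-h$, in any loopless matroid of rank $r$, with error probability at most $1/n$. Then $h\ge\log_2\ln n-O(1)$.*

*Moreover, let $r\ge2$ and $2^r=o(\log n)$. If an algorithm's output is independent with probability at least $1-1/n$ on all loopless matroids of rank $r$, then its ratio on them is at most $1/2+o(1)$.*

*Proof.* Fix disjoint sets $C$ and $S$ of sizes $h$ and $r-h$. In $M$, a set $X$ is independent if $|X\setminus C|\le r-h$. In $M'$, we also require $X\setminus C\ne S$.

Deleting one basis from a uniform matroid with more than one basis leaves a matroid. Indeed, augmentation from $B$ to a smaller set $A$ could fail only if $A+e=S$ for all $e\in B\setminus A$, and this forces $B=S$. So $M$ and $M'$ are loopless matroids of rank $r$. They differ on exactly the $2^h$ sets $S\cup T$ with $T\subseteq C$. Applying (4) to the event that $S$ is accepted gives $1-1/n\le L^{2^h}/n$, which proves the first claim.

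For the second claim, take $h=r-2$ and $f(X)=|X\cap S|$. On $M'$, the output contains $S$ with probability at most $1/n$. On $M$, it therefore does so with probability at most $L^{2^h}/n=o(1)$, although the optimum there is $2$. ∎

### 5.2 Query Lower Bounds

For $K\subseteq N$, let $M[K]$ be the matroid whose independent sets are the subsets of $K$. From now on, $f(S)=|S|$.

**Theorem 5.2.** *On matroids of rank $r\ge1$, every algorithm has ratio at most $n^{-1+o(1)}$ in each of the following cases:*

1. *$2^r=o(\log n)$, with any number of queries;*
2. *$r=(\log n)^{o(1)}$, with polynomially many queries;*
3. *$r\le C\ln\ln n$, with at most $n^{c'\ln\ln n}$ queries, where $c'>0$ depends on the constant $C$.*

*Proof.* Let $K$ be a uniformly random $r$-set. Suppose the algorithm makes at most $Q$ queries, and fix an integer $D\ge1$. Let $W$ be the event that it outputs a non-empty subset of $K$ or queries a subset of $K$ of size at least $D$. Its ratio is at most $\Pr[W]$.

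Change the mean of $Y(S)$ to $p$ for all $S\subseteq K$ with $|S|\ge D$. This does not change $\Pr[W]$, since querying such a set already triggers $W$. The modified oracle differs from a table with all means equal to $p$ in only $s=\sum_{i<D}\binom ri$ positions. With that table, the run is independent of $K$. So (4) gives

$$\Pr[W]\ \le\ L^s\big(r/n+Q\,(r/n)^D\big).$$

It remains to choose $D$ so that $s=o(\log n)$ and the second term in the bracket is at most $1/n$.

- In case 1, take $D=r+1$. Then $s=2^r$, and the second term can be dropped because $K$ has no subset of size $D$.
- In case 2, with $Q=n^c$, take $D=\lceil c\rceil+2$. Then $s\le Dr^D=o(\log n)$.
- In case 3, take $D=\lfloor2c'\ln\ln n\rfloor$. For small $c'$ we have $s\le(e\lceil C\ln\ln n\rceil/D)^D\le\sqrt{\ln n}$, while $r^D=n^{o(1)}$. ∎

The third case shows that the running time $n^{O(\log\log n)}$ in Theorem 4.1 cannot be improved in general.

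### 5.3 A Computational Barrier at Rank $\sqrt n$

At polynomial rank, polynomially many queries suffice, so any remaining barrier is computational. We use the hypergraphic planted clique conjecture of Zhang and Xia [17] and Luo and Zhang [14], in the following weak form.

Let $\mathcal G_u(v)$ be the random $u$-uniform hypergraph on $v$ vertices in which each edge is present independently with probability $1/2$. To obtain $\mathcal G_u(v,\kappa)$, choose a uniformly random set of $\kappa$ vertices and add all edges inside it.

**Conjecture 5.3.** *Fix $u\ge2$ and $\zeta>0$, and let $\kappa=\kappa(v)\le v^{1/2-\zeta}$. No randomized polynomial-time test distinguishes $\mathcal G_u(v)$ from $\mathcal G_u(v,\kappa)$ with both error probabilities tending to zero.*

**Theorem 5.4.** *Assume Conjecture 5.3. Let $0<\beta<1/2$ and $0<a<\min\{\beta,1-2\beta\}$. No polynomial-time algorithm with a noisy independence oracle has ratio $n^{-a}$, for all large $n$, on all matroids of rank at least $n^\beta$.*

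The oracle for $M[K]$ carries a planted signal on sets of every size. A hypergraph of fixed uniformity can simulate this signal only up to a constant size $D$, so we cannot run the algorithm faithfully to its end. We use only the fact that a successful run must *name* a subset of $K$ of size at least $D$, as a query or as its output. Running it on many random restrictions produces a list of $D$-sets with many members inside $K$. The answers on $D$-sets, which we withhold from the algorithm, then detect this bias. Appendix C gives the proof.

## 6 Conclusion and Future Work

Once a small feasible set is known, persistent noise in a matroid oracle can be removed at the cost of $O(\log\log n)$ in rank. Such a set is easy to find in a loopless matroid. With loops, polynomial time suffices for rank slightly above $\sqrt n$ and, under Conjecture 5.3, fails for rank polynomially below it.

Several questions remain. Theorem 5.1 determines the margin for exact correction, but it does not show that the loss $O(\log\log n/r)$ in the ratio is necessary at large rank. Our analysis also uses a common error rate, and it is open whether unknown rates $p_S\le p$ can be handled in polynomial time. Finally, it would be useful to treat a single noisy oracle for the intersection of several matroids.

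## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

[2] N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms* 13, 1998.

[3] D. Angluin and D. Slonim. Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning* 14, 1994.

[4] K. Bhawalkar, Y. Cai, Z. Feng, C. Liaw, and T. Lin. A unified approach to submodular maximization under noise. *NeurIPS*, 2025. arXiv:2510.21128.

[5] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47, 1993.

[6] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.

[7] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40, 2011.

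[8] F. Eberle, F. Hommelsheim, A. Lindermayr, Z. Liu, N. Megow, and J. Schlöter. Accelerating matroid optimization through fast imprecise oracles. arXiv:2402.02774, 2024.

[9] S. Goldman, M. Kearns, and R. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing* 22, 1993.

[10] A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.

[11] S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. *STOC*, 2024.

[12] L. Huang, Y. Wang, C. Yang, and H. Zhou. Efficient submodular optimization under noise: Local search is robust. *NeurIPS*, 2022.

[13] L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics* 57, 1995.

[14] Y. Luo and A. R. Zhang. Open problem: Average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

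[16] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[17] A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory* 64, 2018.

## A Useful Facts

Each $\tilde\chi(S)$ has mean $\chi(S)$ and lies in an interval of length $1/\gamma$. Hoeffding's inequality therefore takes the following form.

**Fact A.1.** *For a fixed family $\mathcal F$ of at most $m$ distinct sets,*

$$\Pr\Big[\Big|\sum_{S\in\mathcal F}\big(\tilde\chi(S)-\chi(S)\big)\Big|\ge x\Big]\le2\exp(-2\gamma^2x^2/m).$$

**Fact A.2 (Poincaré inequality [15, Section 2.3]).** *Let $g:2^H\to\{0,1\}$ have mean $q$ on a uniformly random $T\subseteq H$. Then*

$$\sum_{z\in H}\Pr[g(T)\ne g(T\triangle\{z\})]\ge4q(1-q).$$

**Fact A.3 ([16, Section 2.1.3]).** *Let $X_1,\dots,X_m$ be independent with mean zero, and suppose $\mathbb Ee^{\lambda X_i}\le e^{\nu^2\lambda^2/2}$ for $|\lambda|\le1/b$. Their average exceeds $x$ in absolute value with probability at most $2\exp(-\frac m2\min\{x^2/\nu^2,x/b\})$.*

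**Lemma A.4.** *For $0\le k\le r$, the optimum over $M_k$ is at least $(k/r)f(O^*)$.*

*Proof.* Submodularity gives $\sum_{e\in S}(f(S)-f(S-e))\le f(S)-f(\emptyset)\le f(S)$. So every non-empty $S$ has an element with $f(S-e)\ge(1-1/|S|)f(S)$. If $|O^*|>k$, remove such elements until $k$ remain. The factors multiply to $k/|O^*|\ge k/r$. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Theorem 4.1

The first two cases use the same lemma.

**Lemma B.1.** *Let $\mathcal X$ be a family of $t$-sets, $t\ge1$, that is determined by the answers on sets of size at most $t$. Let $m$ be the number of its independent members, and put $\Delta=\gamma^{-1}\sqrt{|\mathcal X|(h+c)\ln n}$. Condition on those answers, and suppose that $r\ge4ht$ and $m>4h\Delta$. Then an independent set of size $h$ can be found in time polynomial in $n$ and $|\mathcal X|$, with probability at least $1-n^{-c}$.*

*Proof.* Define

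$$d(S)=\sum_{T\in\mathcal X,\ T\cap S=\emptyset}\chi(S\cup T),$$

and define $\tilde d(S)$ in the same way from $\tilde\chi$. For non-empty $S$, the sets in this sum are distinct and have size greater than $t$, so the conditioning does not affect their answers. By Fact A.1, we have $|\tilde d(S)-d(S)|\le\Delta$ for all $S$ with $1\le|S|\le h$, except with probability at most $2n^hn^{-2(h+c)}\le n^{-c}$.

Start from $A_0=\emptyset$. Let $A_{i+1}=A_i+e$, where $e\notin A_i$ maximizes $\tilde d(A_i+e)$. We claim that for $0\le i\le h$,

$$d(A_i)\ \ge\ m-i\,(2tm/r+2\Delta).\tag{5}$$

The right side is at least $m/2-2h\Delta>0$. So (5) implies that $A_i$ is independent, and $A_h$ is the required set.

The claim is clear for $i=0$. Suppose it holds for some $i<h$, and extend $A_i$ to a basis $B$. If $T$ contributes to $d(A_i)$, then $A_i\cup T$ can be augmented by $r-i-t$ elements of $B\setminus A_i$. For each such element $e$, the set $T$ also contributes to $d(A_i+e)$. Averaging over the $r-i\ge r/2$ elements of $B\setminus A_i$ gives an $e$ with

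$$d(A_i+e)\ \ge\ \Big(1-\frac t{r-i}\Big)d(A_i)\ \ge\ d(A_i)-\frac{2tm}{r}.$$

Choosing by $\tilde d$ loses at most $2\Delta$ more, which proves (5). ∎

*Proof of Theorem 4.1.* In case 1, let $\mathcal X$ consist of all singletons. Then $m\ge\sqrt n\ln n$, whereas $4h\Delta=O(h^{3/2}\sqrt{n\ln n})$. So Lemma B.1 applies.

In case 2, put $s=\lceil(\ln n)^\varepsilon\rceil$ and $t=\lceil2/\varepsilon\rceil+1$, so that $\binom st=\Omega(s\ln^2n)$. Query all $t$-sets. Choose an $s$-set $X$ that maximizes the average of $\tilde\chi$ over its $t$-subsets, and let $\mathcal X$ be the family of these subsets. By Fact A.1, the averages of all $s$-sets are within $1/4$ of their means, except with probability at most

$$2n^s\exp\Big(-\frac{\gamma^2}{8}\binom st\Big)\le n^{-c}.$$

Since $r\ge s$, some $s$-set has mean one. Hence at least half of the members of $\mathcal X$ are independent. As $|\mathcal X|=\Omega(\ln^2n)$, we have $m>4h\Delta$. Also $r\ge4ht$ for large $n$, so Lemma B.1 applies. The total number of queries is $O(n^t+hn|\mathcal X|)$.

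In case 3, choose an $h$-set $H_0$ that maximizes $\tilde q(\emptyset,\cdot)$. Some $h$-set is independent. So if the oracle is accurate for $\emptyset$, then $q(\emptyset,H_0)\ge1-2\tau\ge3/4$. Lemma 3.2 and (2) bound the failure probability by $n^{-c}$. ∎

### B.2 Proof of Theorem 4.3

In this proof, put $h=\lceil4\log_2n\rceil$ and $\tau=1/(16h)$. Let $\operatorname{nul}(X)=|X|-\operatorname{rk}(X)$. For disjoint $S$ and $H$, define

$$\mu(S,H)=2^{-|H|}\sum_{T\subseteq H}\operatorname{nul}(S\cup T).$$

Let $\tilde\mu$ be the same expression computed from noisy ranks. Each error term is sub-exponential with parameters $O(n)$, and $2^h\ge n^4$. By Fact A.3, a pair $(S,H)$ with $|H|=h$ has $|\tilde\mu-\mu|>\tau$ with probability $\exp(-\Omega(n^2/h^2))$. There are at most $3^n$ pairs, so with probability at least $1-2^{-n}$ all errors are at most $\tau$.

The test rejects if $|S|>n-h$. Otherwise it starts from any $h$-set $H$ disjoint from $S$. It performs $h^2$ repetitions of the local search in step 2(b), now minimizing $\tilde\mu(S,\cdot)$. It accepts if the final value is at most $1/2$. A dependent $S$ has $\mu(S,H)\ge1$ for all $H$, so it is rejected.

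Let $S$ be independent with $|S|\le r-h$, and suppose that $\mu(S,H)>0$. Then $\operatorname{rk}(S\cup H)<r$, and the element $y$ of (1) satisfies $\mu(S,H-z+y)=\mu(S,H-z)$ for all $z\in H$.

For $T\subseteq H$, extend $S$ to a maximal independent subset of $S\cup T$. This leaves out $\operatorname{nul}(S\cup T)$ elements of $T$, and deleting any one of them lowers the nullity by one. No deletion raises the nullity. Averaging over $T$ gives

$$\sum_{z\in H}\big(\mu(S,H)-\mu(S,H-z)\big)\ \ge\ \mu(S,H).$$

So one repetition turns a value $x$ into at most $(1-1/h)x+2\tau$. This also holds for $x=0$, since $H$ is a candidate. The initial value is at most $h$. The final value is therefore at most $he^{-h}+2h\tau\le1/4$, and the test accepts. ∎

## C Proof of Theorem 5.4

Suppose that $\mathcal A$ has the stated ratio and runs in time $n^c$ for an integer $c$. We always stop it after this many steps. By increasing $a$ and $\beta$ slightly, we may assume that they are rational.

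**Parameters.** Choose a rational $\varepsilon>0$ with $2\beta+a+2\varepsilon<1$. Define the constants

$$D=\lceil(2c+4)/\varepsilon\rceil,\qquad \ell=\lceil\log_2(1/p)\rceil,\qquad u=D+1,$$

and the quantities

$$G=\lceil n^{a+\varepsilon}\rceil,\qquad w=\lceil n^\varepsilon\rceil,\qquad J=n^{c+2},\qquad\sigma=n^{-a}/4.$$

Given a $u$-uniform hypergraph on $v$ vertices, let $n$ be the largest integer with $(G+1)wn\le v$. Set $\kappa=\lceil2n^{\beta-1}v\rceil$. Then $v=n^{1+a+2\varepsilon+o(1)}$ and $\kappa=n^{\beta+a+2\varepsilon+o(1)}$. By the choice of $\varepsilon$, we have $\kappa\le v^{1/2-\zeta}$ for some $\zeta>0$.

Fix disjoint blocks of vertices $V_0,\dots,V_G$, each of size $wn$. We perform the next two steps for every $b\in\{1,\dots,G\}$ and every tuple $Z=(z_1,\dots,z_{D-1},y_1,\dots,y_\ell)$ of distinct vertices of $V_0$.

**Simulating the oracle on small sets.** For $S\subseteq V_b$ with $1\le|S|\le D$, check whether all $\ell$ sets

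$$S\cup\{z_1,\dots,z_{D-|S|}\}\cup\{y_i\},\qquad 1\le i\le\ell,$$

are edges. If they are, draw a bit $Y_b(S)$ with mean $1-p$. Otherwise draw it with mean

$$\frac{p-2^{-\ell}(1-p)}{1-2^{-\ell}},$$

which lies in $[0,1]$ because $2^{-\ell}\le p$. Draw $Y_b(\emptyset)$ with mean $1-p$.

For fixed $Z$, different sets $S$ inspect different edges. So the bits are independent, within and across blocks, once the clique (if any) is fixed. Without a clique, every non-empty set has mean $p$. With a clique $K\supseteq Z$, the table $Y_b$ is distributed as the noisy oracle of $M[K\cap V_b]$ on sets of size at most $D$.

**Collecting a list.** In one *trial*, choose a uniformly random injection $\pi:[n]\to V_b$ and run $\mathcal A$ on the ground set $[n]$. Answer a query $S$ with $Y_b(\pi(S))$ if $|S|<D$. Otherwise use a fresh bit of mean $p$, kept for the rest of the trial. For each query or output of size at least $D$, record the image under $\pi$ of its first $D$ elements.

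Run $J$ independent trials, and let $\mathcal L$ be the family of distinct recorded sets. Then $|\mathcal L|\le Jn^c$. Compute

$$\Sigma=\sum_{T\in\mathcal L}\frac{Y_b(T)-p}{\gamma}.$$

The test reports a clique if $\Sigma\ge J\sigma/16$ for some pair $(b,Z)$. It runs in time polynomial in $v$.

The trials never read $Y_b$ on sets of size $D$. Condition on $\mathcal L$, on the answers for smaller sets, and on the clique if there is one. By Hoeffding's inequality, $\Sigma$ differs from its conditional mean by $J\sigma/16$ or more with probability at most

$$2\exp\Big(-\frac{2\gamma^2(J\sigma/16)^2}{Jn^c}\Big)=\exp\big(-\Omega(n^{2-2a})\big).\tag{6}$$

**No clique.** The conditional mean of $\Sigma$ is zero, and there are polynomially many pairs $(b,Z)$. By (6), the test errs with probability $o(1)$.

**Planted clique.** By the Chernoff bound for hypergeometric variables, with probability $1-o(1)$ every block contains at least $1.5wn^\beta$ vertices of the clique $K$. Condition on such a $K$, and fix a tuple $Z$ inside $K\cap V_0$. Call a trial *successful* if it records a subset of $K$.

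We first show that a trial succeeds with probability at least $\sigma$. With probability at least $1/2$, the set $K'=\pi^{-1}(K)$ has size at least $n^\beta$. Fix such a $\pi$. On the true noisy oracle of $M[K']$, the ratio of $\mathcal A$ implies that it outputs a subset of $K'$ of size at least $D$ with probability at least

$$n^{-a}-D/|K'|\ \ge\ n^{-a}/2.$$

The simulated oracle can be coupled with the true one so that they agree everywhere except on subsets of $K'$ of size at least $D$. The two runs coincide until such a set is queried. Hence, whenever the true run outputs such a set, the trial queries or outputs one, and so it succeeds.

Let $\theta_b$ be the success probability of a trial in block $b$, conditioned on the values of $Y_b$ on sets of size less than $D$. Since $\mathbb E\theta_b\ge\sigma$ and $\theta_b\le1$, we have $\Pr[\theta_b\ge\sigma/2]\ge\sigma/2$. The blocks are independent. So with probability at least $1-e^{-G\sigma/2}=1-o(1)$, some block has $\theta_b\ge\sigma/2$. Condition on these values in all blocks, and fix such a block.

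A given $D$-set lies in the image of $\pi$ with probability at most $w^{-D}$. Whatever the earlier trials recorded, the next trial therefore records a *new* subset of $K$ with probability at least

$$\sigma/2-Jn^cw^{-D}\ \ge\ \sigma/2-n^{-2}\ \ge\ \sigma/4.$$

The number of subsets of $K$ in $\mathcal L$ thus dominates a binomial variable with parameters $J$ and $\sigma/4$. It is at least $J\sigma/8$ with probability $1-o(1)$. This number is the conditional mean of $\Sigma$, so by (6) the test reports a clique with probability $1-o(1)$.

Both error probabilities tend to zero, which contradicts Conjecture 5.3. ∎
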